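# Removing Subpath Constraints from Flow Decomposition at a Factor of Two, Which Is Optimal Unless FPT = W[2]

Claude

*Autonomous unpublished manuscript*

**Abstract**

In RNA transcript assembly, an integer flow on a DAG must be split into few weighted paths, and reads supply subpaths that these paths must contain. Williams, Tomescu and Mumey removed such constraints by turning them into edges. Their reduction preserves feasibility, but it does not preserve the number of paths. We ask how many paths a reduction to ordinary flow decomposition has to lose.

We show that if the constraints are first merged greedily, the optimum at most doubles. For instances of size $N$ and optimum $k$, this gives a 2-approximation in $2^{O(k^2)}N^{O(1)}$ time, however many constraints there are. We then show that, unless FPT = W[2], no algorithm that is FPT in $k$ achieves ratio $2-\varepsilon$, even when all flow values are at most 4. Thus no efficient reduction can lose a smaller factor. The threshold is also sharp additively. For every constant $c$, a solution with at most $\max\{k,2k-c\}$ paths can be found in FPT time. Under the same assumption, $c$ cannot be replaced by any computable nondecreasing unbounded function of $k$.

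**2012 ACM Subject Classification** Theory of computation → Network flows; Theory of computation → Parameterized complexity and exact algorithms

**Keywords and phrases** Flow decomposition, subpath constraints, parameterized approximation

## 1 Introduction

Many inference problems ask us to explain an observed flow by a few weighted source-to-sink paths. This is the *minimum flow decomposition (MFD)* problem. Williams, Tomescu and Mumey [15] added the requirement that certain given subpaths each occur in some solution path, obtaining *minimum flow decomposition with subpath constraints (MFDSC)*.

Their main tool is a reduction to the unconstrained problem, in which each constraint becomes a *bridge edge* carrying one unit of flow. They note that bridges can increase the number of paths needed, and they counter this with a heuristic. In this paper we ask how large the increase must be. Can subpath constraints be removed while keeping the optimum within a constant factor, and if so, what is the best constant?

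**Biological setting.** In transcript assembly, the paths are transcripts, their weights are abundances, and the constraints come from reads spanning several exons [11, 13]. A gene usually has few expressed transcripts, whereas the number of constraints can grow with the number of reads. The natural parameter is therefore the number $k$ of paths alone, with no bound on the number $\ell$ of constraints.

**Related work.** MFD is NP-hard on DAGs [14], but the Toboggan algorithm of Kloster et al. [10] solves it in $2^{O(k^2)}N^{O(1)}$ time on inputs of size $N$. Its approximability has been studied through width parameters [3, 8]. For MFDSC, the extension of Toboggan in [15] has a factor $2^{O(k^2+k\ell)}$ in its running time, and Dias et al. [5] give an exact integer linear program.

Feasibility was shown to be decidable in polynomial time in the journal version [16] of [15], and in linear time by Gibney, Thankachan and Aluru [7]. The latter paper also proves inapproximability results, which concern discarding constraints from infeasible instances. We know of no earlier approximation guarantee for the number of paths under subpath constraints.

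We borrow three ideas. Merging constraints by longest overlap was used for path covers by Rizzi, Tomescu and Mäkinen [12], and merging also underlies the work on feasibility. We claim no novelty for Lemma 8, and prove it only to have it in the form we need. Our treatment of unknown weights follows Toboggan. Our hardness proof uses nondecreasing counters with repeated checks, as introduced by Bodlaender et al. [2].

**Contributions.** All results concern integer flows on DAGs and positive integer path weights.

We first show that the bridge reduction, applied after greedy merging, loses at most a factor of two (Theorem 10). Without merging, its loss is unbounded. As a result, every approximation algorithm for MFD transfers to MFDSC, and Toboggan becomes a 2-approximation that is FPT in $k$ alone. A variant of the reduction preserves series-parallel graphs, and gives a polynomial-time logarithmic approximation on them (Corollary 13).

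We then determine how far below $2k$ one can go. A solution with at most $\max\{k,2k-c\}$ paths can be found in $2^{O(k^2)}N^{O(c+1)}$ time (Theorem 16). Unless FPT = W[2], no FPT algorithm can save a number of paths that grows with $k$. Under the Exponential Time Hypothesis (ETH), the exponent cannot be improved to $o(c)$ (Theorem 22). In particular, unless FPT = W[2], two is the best factor for any reduction from MFDSC to MFD that runs in FPT time (Corollary 23).

## 2 Preliminaries

We allow parallel edges; subdividing them gives a simple graph and changes nothing below. A path is a sequence of edges, and we identify it with its 0/1 vector on the edge set.

▶ **Definition 1.** A *flow network* $G=(V,E,f)$ is a DAG with a source $s$, a sink $t$, and a function $f:E\to\mathbb{Z}_{\ge0}$ that is conserved at all other vertices. Its *value* $|f|$ is the flow leaving $s$. A *decomposition* of size $k$ is a list of $s$-$t$ paths $P_1,\dots,P_k$ with positive integer weights $w_1,\dots,w_k$ such that $f=\sum_i w_iP_i$.

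We call a path of weight one a *unit path*. Every flow network has a decomposition into $|f|$ unit paths.

▶ **Problem 2** (MFD). Find a decomposition of $G$ of minimum size. We write $\mathrm{mfd}(G)$ for this size.

A list $\mathcal Q$ of paths *covers* a set $\mathcal R$ of paths if each member of $\mathcal R$ is a subpath of a member of $\mathcal Q$. We write $\mathrm{load}(\mathcal Q,e)$ for the number of members of $\mathcal Q$ that contain the edge $e$.

▶ **Problem 3** (MFDSC). Given $G$ and a set $\mathcal R$ of $\ell$ nonempty paths, a *solution* is a decomposition whose paths cover $\mathcal R$. Find a solution of minimum size. We write $\mathrm{opt}(G,\mathcal R)$ for this size, and call the instance *feasible* if a solution exists.

Throughout, $N$ is the encoding size of the instance.

▶ **Definition 4** (Bridge network [15]). Suppose that $\mathrm{load}(\mathcal R,e)\le f(e)$ for all $e$. The network $\mathrm{Br}(G,\mathcal R)$ has flow $f(e)-\mathrm{load}(\mathcal R,e)$ on each $e\in E$. For each $R\in\mathcal R$, it also has a *bridge* of flow 1 from the first to the last vertex of $R$.

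▶ **Lemma 5** ([15, Lemmas 7 and 8]). *If $\mathrm{load}(\mathcal R,e)\le f(e)$ for all $e$, then $\mathrm{Br}(G,\mathcal R)$ is a flow network of value $|f|$. Replacing bridges by their constraints turns any decomposition of it into a solution for $(G,\mathcal R)$ with the same weights. In particular, $(G,\mathcal R)$ has a solution consisting of $|f|$ unit paths.*

**Proof.** Moving one unit from a path onto an edge with the same endpoints preserves acyclicity, conservation and value. The replacement moves these units back. Every bridge has positive flow, so it lies on some path of the decomposition. ◀

## 3 Algorithms

### 3.1 MFDSC reduces to MFD at a factor of two

In [15], constraints are merged only when some edge has more load than flow. This is not enough to control the number of paths.

▶ **Example 6.** Let $\ell=2^q$ with $q\ge1$. Take a path of $2\ell-1$ edges of flow $\ell$, followed in series by $q$ pairs of parallel edges of flow $\ell/2$. The constraints are the $\ell$ subpaths of length $\ell$ of the initial path. The optimum is 2. However, the bridges use up the middle edge of the initial path, so every decomposition of the bridge network has $\ell$ unit paths. One such decomposition takes all $2^q$ routes through the pairs, and translates into $\ell$ distinct paths of $G$.

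We therefore merge as much as possible. Two distinct paths $R,R'$ *overlap* if a suffix of $R$ with at least one edge is a prefix of $R'$. In that case $R\cup R'$ is a path.

▶ **Definition 7.** The *demand* $\mu_{\mathcal R}(e)$ is the least number of paths needed to cover the constraints that contain $e$. The *merged family* $\mathcal R^*$ is obtained from $\mathcal R$ by repeating the following steps until neither applies:

1. Delete the constraints that are subpaths of other constraints.
2. Choose a pair $R,R'$ with the longest overlap, and replace it by $R\cup R'$.

Each merge removes a constraint, so $\mathcal R^*$ is computed in polynomial time. It clearly covers $\mathcal R$.

▶ **Lemma 8.** *For every edge $e$, we have $\mathrm{load}(\mathcal R^*,e)=\mu_{\mathcal R}(e)$.*

**Proof.** We claim that any list $\mathcal Q$ covering $\mathcal R$ can be changed into a list with the same loads that covers $\mathcal R^*$. It suffices to treat one merge, of $R$ and $R'$ with overlap $O$. Let $Q\supseteq R$ and $Q'\supseteq R'$ be members of $\mathcal Q$. If they are the same member, there is nothing to do.

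Otherwise write $Q=AOB$ and $Q'=A'OB'$, and replace them by $AOB'$ and $A'OB$. These are paths because $G$ is acyclic. The loads are unchanged, and $AOB'$ contains $R\cup R'$.

Another constraint $T\subseteq Q$ can become uncovered only if it has an edge in $A$ and an edge in $B$. Since $T$ does not contain $R$, it then starts after $R$ does. Hence $R$ and $T$ have an overlap longer than $O$, which is impossible. The case $T\subseteq Q'$ is symmetric, and the claim follows.

Two members of $\mathcal R^*$ that share an edge cannot lie on a common path, since they would then be nested or overlap. By the claim, $\mathrm{load}(\mathcal R^*,e)\le\mathrm{load}(\mathcal Q,e)$ for every $\mathcal Q$ covering $\mathcal R$. Let $\mathcal Q$ consist of $\mu_{\mathcal R}(e)$ paths covering the constraints through $e$, together with all constraints that avoid $e$. This gives $\mathrm{load}(\mathcal R^*,e)\le\mu_{\mathcal R}(e)$. The reverse inequality holds because the members of $\mathcal R^*$ through $e$ cover the constraints through $e$. ◀

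The next lemma does not assume that the given decomposition satisfies any constraint. It only needs enough paths on each edge.

▶ **Lemma 9.** *Suppose that a decomposition of $G$ has size $k$ and puts at least $\mu_{\mathcal R}(e)$ paths on each edge $e$. Then $\mathrm{Br}(G,\mathcal R^*)$ is defined, and in polynomial time we can find a decomposition of it of size at most $2k$.*

**Proof.** Let $f=\sum_i w_iP_i$ be the decomposition, and put $g=\sum_iP_i$. Then $\mu_{\mathcal R}\le g\le f$, so the bridge network is defined by Lemma 8. Its flow is the sum of two nonnegative flows:

- the flow equal to $g-\mu_{\mathcal R}$ on $E$ and to 1 on every bridge;
- the flow equal to $f-g=\sum_i(w_i-1)P_i$ on $E$ and to 0 on every bridge.

The first is the bridge network of the flow $g$. It has value $k$ by Lemma 5, so it splits into $k$ unit paths. The second is already written with at most $k$ paths. ◀

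▶ **Theorem 10.** *If $(G,\mathcal R)$ is feasible, then $G'=\mathrm{Br}(G,\mathcal R^*)$ is defined and can be computed in polynomial time. Every decomposition of $G'$ translates in polynomial time into a solution of the same size, and*
$$\mathrm{opt}(G,\mathcal R)\le\mathrm{mfd}(G')\le2\,\mathrm{opt}(G,\mathcal R).$$

**Proof.** An optimal solution covers $\mathcal R$, so it puts at least $\mu_{\mathcal R}(e)$ paths on each edge $e$. Lemma 9 gives the upper bound. Lemma 5 gives the translation and the lower bound, since $\mathcal R^*$ covers $\mathcal R$. ◀

▶ **Corollary 11.** *An $\alpha$-approximation algorithm for MFD, run on $G'$, is a $2\alpha$-approximation algorithm for MFDSC. In particular, Toboggan [10] gives a 2-approximation in $2^{O(k^2)}N^{O(1)}$ time, where $k=\mathrm{opt}(G,\mathcal R)$.*

### 3.2 A reduction that keeps the shape of the graph

Bridges can destroy structure that MFD algorithms exploit. We can avoid them by recording only the demands. Let $G^{\parallel}$ be obtained by replacing each edge $e$ with $\mu_{\mathcal R}(e)$ parallel *unit copies* of flow 1 and one *main copy* of flow $f(e)-\mu_{\mathcal R}(e)$.

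▶ **Theorem 12.** *Theorem 10 also holds with $G^{\parallel}$ in place of $G'$.*

**Proof.** Take an optimal solution of size $k$, and define $g$ as in Lemma 9. Putting 1 on each unit copy and $g-\mu_{\mathcal R}$ on the main copies gives a flow of value $k$. What remains is $\sum_i(w_i-1)P_i$ on the main copies. Hence $\mathrm{mfd}(G^{\parallel})\le2k$.

Conversely, take any decomposition of $G^{\parallel}$ and project it to $G$. The paths that used a unit copy all have weight 1. Say there are $u$ of them. Their sum is a flow of value $u$ that is at least $\mu_{\mathcal R}$ on every edge. By Lemmas 8 and 5, this flow is also the sum of $u$ unit paths covering $\mathcal R^*$. Substituting these paths gives a solution of the same size. ◀

The greedy-width heuristic [14] repeatedly removes a heaviest path. It is an $O(\log|f|)$-approximation for MFD on two-terminal series-parallel graphs [3]. This class is closed under adding parallel copies of edges, so we obtain the following.

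▶ **Corollary 13.** *MFDSC has a polynomial-time $O(\log|f|)$-approximation on two-terminal series-parallel graphs.*

### 3.3 An FPT scheme for saving a constant number of paths

Lemma 9 splits every path in two. We now keep $c$ of the paths whole. For $0\le c\le k$, call a decomposition $P_1,\dots,P_k$ *$c$-good* if
$$|\{i>c:e\in P_i\}|\ \ge\ \mu_{\mathcal R'}(e)\qquad\text{for all }e\in E,\tag{1}$$
where $\mathcal R'$ is the set of constraints contained in none of $P_1,\dots,P_c$. Every solution of size $k$ is $c$-good. We first list candidate weights, as Toboggan does.

▶ **Lemma 14.** *In $2^{O(k^2)}N^{O(1)}$ time we can compute a set $\mathcal W$ of $2^{O(k^2)}$ positive integer vectors with the following property. If paths $P_1,\dots,P_k$ decompose $f$ with some weights, then they do so with some $w\in\mathcal W$.*

**Proof.** If $f$ takes more than $2^k$ values, there is no decomposition of size $k$. Otherwise, enumerate all systems of at most $k$ equations $\sum_{i\in I}x_i=b$, where $I\subseteq[k]$ and $b$ is a value of $f$. There are at most $(4^k+1)^k$ systems. For each one, add a positive integer solution to $\mathcal W$ if one exists. This takes $k^{O(k)}N^{O(1)}$ time per system [9].

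The edge equations of a decomposition have a positive integer solution. A maximal linearly independent subset of them is one of our systems, and it implies all the others. ◀

▶ **Lemma 15.** *In $2^{O(k^2)}N^{O(c+1)}$ time we can find a $c$-good decomposition of size $k$, or report that none exists.*

**Proof.** Delete zero-flow edges and isolated vertices, rejecting if a constraint uses a deleted edge. Goodness does not depend on the weights, so we may fix $w\in\mathcal W$. Order the vertices topologically, and call the position between two consecutive vertices a *gap*. Each $s$-$t$ path has exactly one edge across each gap. We therefore reject if some gap is crossed by more than $k$ edges.

For a vertex $v$ of a path $P$, let $\mathrm{back}(P,v)$ be the longest subpath of $P$ that ends at $v$ and is a prefix of a constraint, as in string matching [1]. Let $\mathrm{fwd}(P,v)$ be the longest subpath of $P$ that starts at $v$ and is a suffix of a constraint. Either may be empty, and each has at most $N+1$ possible values. For an edge $e=(u,v)$ of $P$:

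1. $\mathrm{back}(P,v)$ is the longest suffix of $\mathrm{back}(P,u)\,e$ that is a prefix of a constraint.
2. $\mathrm{fwd}(P,u)$ is the longest prefix of $e\,\mathrm{fwd}(P,v)$ that is a suffix of a constraint.
3. A constraint through $e$ lies in $P$ if and only if it lies in $\mathrm{back}(P,u)\,e\,\mathrm{fwd}(P,v)$.

A *state* at a gap lists the edge $e_i$ on which each path $i$ crosses the gap. For $i\le c$, it also lists a guess for back at the tail of $e_i$ and a guess for fwd at its head. There are at most $k^k(N+1)^{2c}$ states per gap.

We keep a state if every edge $e$ across the gap satisfies $\sum_{i:e_i=e}w_i=f(e)$ and (1). We can test (1) from the state: the demand at $e$ depends only on constraints through $e$, item 3 tells us which of these lie in $\mathcal R'$, and Lemma 8 computes the demand.

In a transition across a vertex $v$, the entries whose edges do not end at $v$ stay unchanged. Every other entry moves to an edge leaving $v$, with guesses obeying items 1 and 2. We require back to be empty at $s$ and fwd to be empty at $t$.

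By induction from $s$ for back, and from $t$ for fwd, all guesses along a complete sequence of states are correct. Such sequences therefore correspond exactly to the $c$-good decompositions with weights $w$. We find one by a reachability search. ◀

▶ **Theorem 16.** *Given a feasible instance with optimum $k$ and an integer $c\ge0$, we can find a solution with at most $\max\{k,2k-c\}$ paths in $2^{O(k^2)}N^{O(c+1)}$ time.*

**Proof.** For $j=1,2,\dots$, put $c'=\min\{c,j\}$ and search for a $c'$-good decomposition of size $j$. We succeed for some $j\le k$. Keep its first $c'$ paths. Apply Lemmas 9 and 5 to the flow of the other $j-c'$ paths, with constraints $\mathcal R'$. The result is a solution of size at most $c'+2(j-c')=\max\{j,2j-c\}$. ◀

## 4 Hardness

We reduce from Dominating Set: given a graph $H$ on vertex set $[n]$ and an integer $h\ge1$, decide whether $H$ has a dominating set of size at most $h$. This problem is W[2]-complete in $h$ [6]. Under ETH, it has no $\tau(h)\,n^{o(h)}$-time algorithm for any computable $\tau$ [4].

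In our network every path has weight 1 or 2, and we call the latter *double paths*. We build a test that $h+1$ double paths can pass together only if the dominating set exists. We then create $K$ lanes, each able to hold one double path, and test every set of $h+1$ lanes. The tests are placed in series, so they all share the same few unit paths. In a no-instance, all but $h$ of the lanes must then be split.

**Schedules.** Let $S_1,\dots,S_M$ be the list of the $n$ closed neighbourhoods of $H$, repeated $hn$ times, so that $M=hn^2$. A *schedule* is an array $x_{r,i}\in[n]$, for $r\in[M]$ and $i\in[h]$, such that

- $x_{r,i}\le x_{r+1,i}$ for all $r<M$ and all $i$, and
- for every $r$, some $x_{r,i}$ belongs to $S_r$.

▶ **Lemma 17.** *If a schedule exists, then $H$ has a dominating set of size at most $h$.*

**Proof.** There are at most $h(n-1)<hn$ strict increases in the array. Hence no value changes during some repetition of the list. The $h$ values used in that repetition meet every closed neighbourhood. ◀

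**The test.** The test has $h+1$ *roles*, namely $h$ *counters* and one *checker*. Each role has an entry vertex and an exit vertex. We call the numbers on edges flows, although conservation will only be restored at the end.

Counter $i$ has one *track* $T_{r,i}$ for each $r\in[M]$. This is a path through new vertices
$$\mathrm{in}_1,\dots,\mathrm{in}_n,\quad u_{1,0},v_{1,0},u_{1,1},v_{1,1},\ \dots,\ u_{n,0},v_{n,0},u_{n,1},v_{n,1},\quad \mathrm{out}_1,\dots,\mathrm{out}_n.$$
For $z\in[n]$ and $\phi\in\{0,1\}$, the edge $e_{z,\phi}=(u_{z,\phi},v_{z,\phi})$ is a *gate of value $z$*. Gates have flow 4, and all other track edges have flow 3. For $r<M$ and $z\in[n]$, *rung $z$* is an edge of flow 2 from $\mathrm{out}_z$ of $T_{r,i}$ to $\mathrm{in}_z$ of $T_{r+1,i}$. The entry of counter $i$ is $\mathrm{in}_1$ of $T_{1,i}$, and its exit is $\mathrm{out}_n$ of $T_{M,i}$.

Each track carries two constraints for each $z\in[n]$:

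- $A_z$ is its subpath from $\mathrm{in}_z$ to $v_{z,1}$.
- $B_z$ is its subpath from $u_{z,0}$ to $\mathrm{out}_z$.

The checker crosses each track at one gate. It carries a flag $\phi$, which records whether it has met $S_r$ in the current round $r$. All of its own edges have flow 2, and they are as follows.

- For each $(r,i)$ and each $\phi$, there are two *rails* on new vertices, $p^\phi_1\to\dots\to p^\phi_n$ and $q^\phi_1\to\dots\to q^\phi_n$.
- For each gate $e_{z,\phi}$ of $T_{r,i}$, there are edges $a_{z,\phi}=(p^\phi_z,u_{z,\phi})$ and $b_{z,\phi}=(v_{z,\phi},q^\psi_z)$. Here $\psi=1$ if $\phi=1$ or $z\in S_r$, and $\psi=0$ otherwise.
- For $i<h$ and each $\phi$, a *link* joins $q^\phi_n$ of $(r,i)$ to $p^\phi_1$ of $(r,i+1)$.
- For $r<M$, a link joins $q^1_n$ of $(r,h)$ to $p^0_1$ of $(r+1,1)$.

The entry of the checker is $p^0_1$ of $(1,1)$, and its exit is $q^1_n$ of $(M,h)$. For each gate we add the three-edge constraint
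$$C_{z,\phi}=(a_{z,\phi},\,e_{z,\phi},\,b_{z,\phi}).$$
No constraint is a subpath of another, as [15] requires.

**The network.** Fix $K>h$, and call the elements of $[K]$ *lanes*. For every set $J$ of $h+1$ lanes, take a copy $\Gamma_J$ of the test and assign its roles bijectively to the lanes of $J$. Order the copies arbitrarily.

Each lane is joined up by *lane edges* of flow 2. One goes from $s$ to the entry of the lane's role in the first copy involving it. One goes from each exit of its role to the entry of its role in the next such copy. One goes from its last exit to $t$.

▶ **Lemma 18.** *The graph built so far has a topological order, from $s$ to $t$, in which the edges across any gap carry total flow at most $2K+h+19$.*

**Proof.** List $s$, then the copies in order, then $t$. Within a copy, take the pairs $(r,i)$ in lexicographic order. For each pair, list:

1. for $z=1,\dots,n$, the vertex $\mathrm{out}_z$ of $T_{r-1,i}$ (if $r>1$), followed by $\mathrm{in}_z$ of $T_{r,i}$;
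2. for $z=1,\dots,n$, the vertices $p^0_z,p^1_z,u_{z,0},v_{z,0},u_{z,1},v_{z,1},q^0_z,q^1_z$.

End the copy with the out-vertices of $T_{M,1},\dots,T_{M,h}$, in order. All edges point forward.

A gap outside the copies is crossed by flow $2K$. At a gap inside a copy, the contributions are as follows.

- Each of the $K-h-1$ lanes that skip the copy contributes 2.
- The counter currently being listed contributes at most 8, from two track edges and a rung, or from a single track edge.
- Each other counter contributes at most 3.
- The checker contributes at most 16. It has at most two edges along or into the $p$-rails, two along or out of the $q$-rails, two $a$-edges and two $b$-edges.

The total is at most $2(K-h-1)+8+3(h-1)+16=2K+h+19$. ◀

Put
$$F=2K+h+20,\qquad k_0=K+h+20.$$
Between each two consecutive vertices of the order, add parallel *filler* edges of flow 1 until the flow across that gap is exactly $F$. All gaps now carry the same flow, so conservation holds at every vertex other than $s$ and $t$.

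This completes the instance $(G,\mathcal R)$. It has value $F$ and flow values in $\{1,2,3,4\}$, and it is built in $K^{h+1}(nK)^{O(1)}$ time. It is always feasible. Indeed, the whole tracks and the constraints $C_{z,\phi}$ together cover $\mathcal R$. They have load 2 on gates and at most 1 elsewhere, so Lemma 5 applies.

The source has $K$ lane edges and $h+20$ filler edges. Thus every solution has at least $k_0$ paths, each of weight 1 or 2, and
$$\text{size of a solution}=F-(\text{number of its double paths}).\tag{2}$$
Double paths start in distinct lanes and never use filler edges. We next show that they cannot change lanes.

▶ **Lemma 19.** *In any solution, a double path that starts in lane $j$ traverses every copy $\Gamma_J$ with $j\in J$, from the entry to the exit of the role of $j$. As a counter, it uses only that counter's tracks and rungs. As the checker, it uses only checker edges and gates.*

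**Proof.** Apart from fillers, the edges of different roles meet only at gates. The only non-filler edge leaving $u_{z,\phi}$, or entering $v_{z,\phi}$, is the gate $e_{z,\phi}$.

A double path that uses $a_{z,\phi}$ or $b_{z,\phi}$ is the only path on that edge. It must therefore be the path that contains $C_{z,\phi}$. Hence a double path uses $a_{z,\phi}$ if and only if it uses $b_{z,\phi}$, and so it leaves each gate in the role in which it arrived. To reach $t$ without fillers, it must leave the copy through the exit of that role and follow its lane edge. ◀

▶ **Lemma 20.** *If some solution has more than $h$ double paths, then $H$ has a dominating set of size at most $h$.*

**Proof.** Let $J$ be a set of $h+1$ lanes that hold double paths. In $\Gamma_J$, let $X_i$ be the double path of counter $i$, and let $Y$ be that of the checker.

By Lemma 19, $X_i$ joins each track $T_{r,i}$ at an in-vertex and leaves it at an out-vertex. It therefore uses all gates of that track. The path $Y$ uses exactly one gate of each track $T_{r,i}$. Let $x_{r,i}$ be the value of this gate. In each round $r$, the path $Y$ starts with flag 0 and must finish with flag 1. Hence some $x_{r,i}$ lies in $S_r$.

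Fix $(r,i)$, write $x=x_{r,i}$, and let $e$ be the gate that $Y$ uses. Since $f(e)=4$, the only paths on $e$ are $X_i$ and $Y$. Each of $A_x$ and $B_x$ contains $e$ together with an adjacent track edge, so neither lies in $Y$. Both therefore lie in $X_i$, and so $X_i$ visits $\mathrm{in}_x$ and $\mathrm{out}_x$ of $T_{r,i}$.

Now suppose that $X_i$ passes from $T_{r,i}$ to $T_{r+1,i}$ by rung $z$. It visits $\mathrm{out}_{x_{r,i}}$ on the first track and $\mathrm{in}_{x_{r+1,i}}$ on the second, so
$$x_{r,i}\le z\le x_{r+1,i}.$$
Thus the values $x_{r,i}$ form a schedule, and Lemma 17 applies. ◀

▶ **Lemma 21.** *If $H$ has a dominating set of size at most $h$, then $\mathrm{opt}(G,\mathcal R)=k_0$.*

**Proof.** Let $x_1,\dots,x_h$ list the dominating set, with repetitions if necessary. We route one double path in each lane. As counter $i$, it always takes rung $x_i$. As the checker, it crosses $T_{r,i}$ at the gate of value $x_i$ that matches its current flag. Some $x_i$ lies in $S_r$, so the checker ends every round with flag 1 and can continue.

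Each gate carries at most two of these paths, and every other edge carries at most one. Subtracting them therefore leaves a nonnegative flow of value $F-2K=h+20$.

Consider a track $T_{r,i}$, and write $x=x_i$. The counter's path contains the part from $\mathrm{in}_x$ to $\mathrm{out}_x$. It thus covers $A_z$ for $z\ge x$ and $B_z$ for $z\le x$. The checker covers the $C$-constraint of the gate that it uses. The remaining constraints of this track are covered by:

- the part of the track from $\mathrm{in}_1$ to $v_{x-1,1}$, if $x>1$;
- the part of the track from $u_{x+1,0}$ to $\mathrm{out}_n$, if $x<n$;
- the $C$-constraints of the gates that the checker does not use.

The two track parts are edge-disjoint and avoid both gates of value $x$. The loads of this family compare with the remaining flow as follows, and all other edges have load 0.

| Edge | Load | Remaining flow |
|---|---|---|
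| gate used by the checker | 0 | 0 |
| any other gate | at most 2 | 2 |
| any other track edge | at most 1 | at least 1 |
| $a$- or $b$-edge of a gate not used by the checker | 1 | 2 |

By Lemma 5, the remaining flow splits into $h+20$ unit paths that cover these families for all tracks simultaneously. With the $K$ double paths, we obtain a solution of size $k_0$. No solution is smaller. ◀

▶ **Theorem 22.** *Let $\tau$ be a computable function, and let $\delta$ be a computable, nondecreasing and unbounded function. The following hold already for feasible MFDSC instances with flow values in $\{1,2,3,4\}$, where $k$ denotes the optimum.*

1. *Unless FPT = W[2], no $\tau(k)N^{O(1)}$-time algorithm always finds a solution with at most $\max\{k,2k-\delta(k)\}$ paths. In particular, none achieves ratio $2-\varepsilon$ for a constant $\varepsilon>0$.*
2. *Under ETH, no algorithm that is given $c$ always finds a solution with at most $\max\{k,2k-c\}$ paths in $\tau(k)N^{o(c)}$ time. This holds even for inputs with $c\le\delta(k)$.*

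**Proof.** Given $(H,h)$, put $c=2h+21$, and choose the least $K>h$ with $\delta(k_0)\ge c$. Then $K$ and $k_0$ are computable functions of $h$. The constructed instance has $k_0\le k\le F\le2k_0$. Hence $\delta(k)\ge c$, and $\tau(k)$ is bounded by a computable function of $h$.

If $H$ has no dominating set of size at most $h$, then Lemma 20 and (2) show that every solution has at least
$$F-h=2k_0-c+1$$
paths. If $H$ has such a set, then $k=k_0$ by Lemma 21. Either of the two algorithms then returns at most $\max\{k_0,2k_0-c\}$ paths. Since $K>h$ gives $k_0\ge c$, this maximum is $2k_0-c$.

The size of the output therefore decides Dominating Set. Since $N\le K^{h+1}(nK)^{O(1)}$, the total time is $\tau'(h)\,n^{O(1)}$ in the first case and $\tau'(h)\,n^{o(h)}$ in the second, for a computable $\tau'$. For the ratio $2-\varepsilon$, take $\delta(k)=\lfloor\varepsilon' k\rfloor$ with $\varepsilon'$ rational and $0<\varepsilon'\le\varepsilon$. ◀

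▶ **Corollary 23.** *Unless FPT = W[2], there is no constant $\varepsilon>0$ and no reduction from MFDSC to MFD with both of the following properties, where both steps run in time FPT in $\mathrm{opt}(G,\mathcal R)$:*

- *it produces a network $G'$ with $\mathrm{mfd}(G')\le(2-\varepsilon)\,\mathrm{opt}(G,\mathcal R)$;*
- *it translates minimum decompositions of $G'$ into solutions of no larger size.*

**Proof.** Running Toboggan on $G'$ would contradict Theorem 22. ◀

## 5 Discussion

Subpath constraints can be summarized by one number per edge, the demand, at the cost of at most doubling the number of paths. Unless FPT = W[2], no FPT algorithm can obtain a better ratio, even with the full list of constraints at its disposal. With the right merging step, the bridge construction of [15] therefore has the best possible worst-case factor.

Our guarantees concern the size of a solution, and we have run no experiments. They do not imply that the true transcripts are recovered. Indeed, the experiments in [15] show that bridges of weight one reduce accuracy unless they are reweighted, and we have not shown that reweighting preserves the factor of two.

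Two further questions remain. Our hard instances have long constraints and make no attempt to be series-parallel, so a better FPT ratio may be possible on restricted classes of splice graphs. Also, Lemma 8 relies on acyclicity, and we do not know whether a constant-factor reduction exists for decompositions into walks in graphs with cycles.

## References

1. A. V. Aho and M. J. Corasick. Efficient string matching: an aid to bibliographic search. *Communications of the ACM*, 18(6):333–340, 1975.
2. H. L. Bodlaender, C. Groenland, J. Nederlof, and C. M. F. Swennenhuis. Parameterized problems complete for nondeterministic FPT time and logarithmic space. In *FOCS*, 2021.
3. M. Cáceres, M. Cairo, A. Grigorjew, S. Khan, B. Mumey, R. Rizzi, A. I. Tomescu, and L. Williams. Width helps and hinders splitting flows. In *ESA*, 2022. arXiv:2207.02136.
4. J. Chen, X. Huang, I. A. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72(8):1346–1367, 2006.
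5. F. H. C. Dias, L. Williams, B. Mumey, and A. I. Tomescu. Fast, flexible, and exact minimum flow decompositions via ILP. In *RECOMB*, 2022. arXiv:2201.10923.
6. R. G. Downey and M. R. Fellows. Fixed-parameter tractability and completeness I: basic results. *SIAM Journal on Computing*, 24(4):873–921, 1995.
7. D. Gibney, S. V. Thankachan, and S. Aluru. Feasibility of flow decomposition with subpath constraints in linear time. In *WABI*, LIPIcs 242, 17:1–17:16, 2022.
8. A. Grigorjew, W. Jiamjitrak, B. Mumey, and A. I. Tomescu. Width parameters for minimum flow decomposition. arXiv:2409.20278, 2024.
9. R. Kannan. Minkowski's convex body theorem and integer programming. *Mathematics of Operations Research*, 12(3):415–440, 1987.
10. K. Kloster, P. Kuinke, M. P. O'Brien, F. Reidl, F. Sánchez Villaamil, B. D. Sullivan, and A. van der Poel. A practical FPT algorithm for flow decomposition and transcript assembly. In *ALENEX*, pages 75–86, 2018.
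11. M. Pertea, G. M. Pertea, C. M. Antonescu, T.-C. Chang, J. T. Mendell, and S. L. Salzberg. StringTie enables improved reconstruction of a transcriptome from RNA-seq reads. *Nature Biotechnology*, 33(3):290–295, 2015.
12. R. Rizzi, A. I. Tomescu, and V. Mäkinen. On the complexity of minimum path cover with subpath constraints for multi-assembly. *BMC Bioinformatics*, 15(S-9):S5, 2014.
13. M. Shao and C. Kingsford. Accurate assembly of transcripts through phase-preserving graph decomposition. *Nature Biotechnology*, 35(12):1167–1169, 2017.
14. B. Vatinlen, F. Chauvet, P. Chrétienne, and P. Mahey. Simple bounds and greedy algorithms for decomposing a flow into a minimal set of paths. *European Journal of Operational Research*, 185(3):1390–1401, 2008.
15. L. Williams, A. I. Tomescu, and B. Mumey. Flow decomposition with subpath constraints. In *WABI*, 2021. doi:10.4230/LIPIcs.WABI.2021.16.
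16. L. Williams, A. I. Tomescu, and B. Mumey. Flow decomposition with subpath constraints. *IEEE/ACM Transactions on Computational Biology and Bioinformatics*, 2022. doi:10.1109/TCBB.2022.3147697.
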